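\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\dlog}{\mathrm{d}\!\log}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{center}
{\Large\bf Singular values of the stochastic heat flow and the critical Kardar-Parisi-Zhang equation on the half-line}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
{\bf
At the critical wall parameter $A=-1/2$, the law of the boundary height of the half-line KPZ equation with droplet initial condition is an average over the GOE Airy point process. We show that this point process is the singular spectrum of the stochastic heat flow. Take the full-line propagator over a time $t/2$, restrict its starting point to $x\geqslant0$ and weight it by $e^{-x/2}$. For every fixed $t>0$, the squared singular values of this operator are exactly $e^{t^{1/3}a_i-t/12}$, where the $a_i$ are GOE Airy points. The squared boundary values of its singular functions are i.i.d.\ $\chi^2_1$ variables, independent of the $a_i$. The GOE and GSE Tracy-Widom laws are thus realized at finite time by the two largest singular values, and the known half-line formula becomes the law of an almost sure spectral expansion. For a weight $e^{-cx/2}$ with any $c>0$ the spectral weights are i.i.d.\ $\chi^2_c$, which gives a one-parameter family of representations of the critical half-line law. The proof uses no replicas. It rests on a volume-preserving spectral transform for a folded log-gamma polymer.
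}

\tableofcontents

\section{Introduction}

The height $h(x,t)$ of a randomly growing one-dimensional interface obeys, in suitable units, the Kardar-Parisi-Zhang (KPZ) equation \cite{KPZ}
\begin{equation}
\partial_th=\partial_x^2h+(\partial_xh)^2+\sqrt2\,\xi ,
\end{equation}
with $\xi$ a unit space-time white noise. Its solution is $h=\log Z$, where the polymer partition function $Z$ is the It\^o solution of the stochastic heat equation (SHE)
\begin{equation}\label{SHE}
\partial_tZ=\partial_x^2Z+\sqrt2\,\xi Z .
\end{equation}
On the full line with droplet initial condition $Z(x,0)=\delta(x)$, the law of $h(0,t)$ is known at all times \cite{ACQ,CLR,Dot,SS}. Its generating function is a product of Fermi factors averaged over the GUE Airy points \cite{BG}.

On the half-line one imposes $\partial_xZ=AZ$ at $x=0$, and the polymer binds to the wall when $A<-1/2$ \cite{Kardar}. Krajenbrink and Le Doussal \cite{KLD} treated all $A\geqslant-1/2$ by the replica Bethe ansatz. Following \cite{Par2}, they traded the wall for a hard wall and an exponentially decaying Brownian initial condition. They too write their answer as a product of Fermi factors averaged over a point process, this time a Pfaffian one. Rigorous Pfaffian formulae were later obtained in \cite{IMS}. At the critical point, \cite{KLD} compare their solution with the following result.

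\begin{theorem}[{\cite[Theorem B]{BBCW}, \cite[Corollary 1.3]{Par1}}]\label{th:known}
Let $H(t)=h(0,t)+t/12$ for the half-line equation with $A=-1/2$ and droplet initial condition at the wall. Let $a_1>a_2>\cdots$ be the GOE Airy point process. For all $t,\varsigma>0$,
\begin{equation}\label{known}
\E\big[\exp(-\varsigma e^{H(t)})\big]=\E\prod_{i\geqslant1}\big(1+4\varsigma e^{t^{1/3}a_i}\big)^{-1/2}.
\end{equation}
\end{theorem}

Identities of this type are found by computing both sides, and they do not say what the points are. A finite-time polymer is described by the points that govern its infinite-time limit, yet these points are not given as functions of any space-time noise. Gorin and Sodin \cite{GS} restated \eqref{known} as the equality in law $e^{H(t)}\overset{d}{=}2\sum_iw_ie^{t^{1/3}a_i}$, with independent $\chi_1^2$ weights $w_i$. They identified the right side with a boundary value of the stochastic Airy semigroup. That object is driven by a one-dimensional noise, and they asked for a more direct relation to the SHE.

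In this paper we find both the $a_i$ and the $w_i$ inside the SHE. We keep two ingredients of \cite{KLD}, a hard wall and an exponential weight, but let them act at the initial instant only. The polymer then runs freely for a time $t/2$, and we fold it in time by taking singular values. The $a_i$ are the rescaled logarithms of these singular values, and the $w_i$ are the squares of the singular functions at the wall.

The closest earlier results are the following. Bisi, O'Connell and Zygouras \cite{BOZ} proved that a log-gamma polymer folded in time has the same partition function, in law, as a critical half-space polymer. This is the lattice form of the first assertion of Corollary~\ref{cor:half} below, and it involves no spectrum. Dumitriu and Edelman \cite{DE} found the eigenvalues and spectral weights of tridiagonal and bidiagonal matrices with independent entries. The edge limits of these matrices are the operators of \cite{RRV,RR}, again with one-dimensional noise. Products of polymer transfer matrices were recently studied numerically in \cite{MSMK}.

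Our strategy has three steps. In Section~\ref{sec:coord} we construct a bijection between the weights of a finite folded network and its spectral data. Like the geometric RSK correspondence \cite{OSZ}, it preserves volume in logarithmic variables. In Section~\ref{sec:lattice} we put an explicit measure on the spectral data and show that its eigenvalues are powers of a real Laguerre ensemble. The network weights are not independent under this measure, but they become independent near the wall as the size grows. In Section~\ref{sec:cont} we pass to the SHE, while the Laguerre hard edge turns into the soft edge.

\section{Presentation of the main results}

Let $Z_s(y,x)$ be the solution of \eqref{SHE} on the full line, at time $s$ and point $y$, started from $\delta_x$. For $t,c>0$ define $X:L^2(\R_+)\to L^2(\R)$ and $z\in L^2(\R)$ by
\begin{equation}\label{defX}
(Xf)(y)=\int_0^\infty Z_{t/2}(y,x)\,e^{-cx/2}f(x)\,\rmd x,\qquad z(y)=Z_{t/2}(y,0).
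\end{equation}
By translation invariance,
\begin{equation}\label{HS}
\E\|X\|_{\rm HS}^2=c^{-1}\,\E\|z\|^2<\infty .
\end{equation}
Let $\sigma_1\geqslant\sigma_2\geqslant\cdots$ be the singular values of $X$, and let $\rho$ be the spectral measure of $XX^*$ at the vector $z$. If $\sigma_i>0$ is simple, with unit singular functions $\psi_i$ and $\varphi_i=X^*\psi_i/\sigma_i$, then
\[
\varphi_i(0)=\langle z,\psi_i\rangle/\sigma_i,\qquad \rho(\{\sigma_i^2\})=\sigma_i^2\varphi_i(0)^2 .
\]

\subsection{Finite time}

\begin{theorem}\label{th:main}
Fix $t>0$.
\begin{enumerate}
\item[(i)] Let $c>0$, and let $w_1,w_2,\dots$ be i.i.d.\ $\chi^2_c$ variables independent of $X$. Then
\[
\big((\sigma_i)_{i\geqslant1},\ \rho\big)\overset{d}{=}\Big((\sigma_i)_{i\geqslant1},\ \sum_iw_i\sigma_i^2\,\delta_{\sigma_i^2}\Big).
\]
\item[(ii)] Let $c=1$. Then the points $a_i$ defined by
\begin{equation}\label{defa}
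\sigma_i^2=e^{t^{1/3}a_i-t/12}
\end{equation}
form the GOE Airy point process. In particular the $\sigma_i$ are simple, and the $\varphi_i(0)^2$ are i.i.d.\ $\chi_1^2$ variables independent of $(a_i)$.
\end{enumerate}
\end{theorem}

The proof does not use Theorem~\ref{th:known}. Combining the two theorems with $\E e^{-s\chi^2_c}=(1+2s)^{-c/2}$ gives the link to the half-line.

\begin{corollary}\label{cor:half}
For each fixed $t>0$, the variable $\mathsf H(t)=\log(2\|z\|^2)+t/12$ has the law of the critical half-line height $H(t)$. For $c=1$, almost surely,
\begin{equation}\label{expansion}
e^{\mathsf H(t)}=2\sum_{i\geqslant1}\varphi_i(0)^2\,e^{t^{1/3}a_i},
\end{equation}
and the product in \eqref{known} is the conditional expectation of $\exp(-\varsigma e^{\mathsf H(t)})$ given the singular values. For every $c>0$ and $\varsigma>0$,
\begin{equation}
\E\big[\exp(-\varsigma e^{H(t)})\big]=\E\Big[{\rm Det}\big(I+4\varsigma e^{t/12}X^*X\big)^{-c/2}\Big].
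\end{equation}
\end{corollary}

\subsection{Tracy-Widom laws and the large time limit}

Take $c=1$. The largest GOE Airy point has distribution $F_1$. The second largest has the GSE distribution $F_4=\frac12(F_1+F_2/F_1)$ \cite{FR}. These are the large time laws of the critical and unbound phases in \cite{KLD}. Here they hold with no limit taken: for every $t>0$,
\begin{equation}
\PP\Big(\frac{2\log\sigma_1+t/12}{t^{1/3}}\leqslant s\Big)=F_1(s),\qquad
\PP\Big(\frac{2\log\sigma_2+t/12}{t^{1/3}}\leqslant s\Big)=F_4(s).
\end{equation}
By \eqref{expansion}, $\mathsf H(t)-t^{1/3}a_1$ converges in law to $\log(2\chi_1^2)$ as $t\to\infty$. Thus $\mathsf H(t)$ is coupled to an exact Tracy-Widom variable with an error of order one.

\begin{remark}
For each $n\geqslant1$, Theorems~\ref{th:known} and \ref{th:main} also give
\[
2e^{nt/12}\big\langle z,(XX^*)^{n-1}z\big\rangle\overset{d}{=}e^{H(n^3t)} .
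\]
A polymer that goes $n$ times back and forth through one slab of noise has the law of the half-line polymer at time $n^3t$.
\end{remark}

\subsection{The lattice model}

Theorem~\ref{th:main} is the limit of an exact statement about a log-gamma polymer \cite{Sep} in a linear potential. Fix an integer $k\geqslant2$ and $b\geqslant c+1$, and set
\begin{equation}\label{theta}
\theta_{n,j}=b+\frac ck\,(2j-2-n),\qquad 0\leqslant n\leqslant k,\quad j\geqslant1 .
\end{equation}
Let the $\gamma_{n,j}$ be independent. For $0<n<k$ they are Gamma variables of shape $\theta_{n,j}$ and unit rate. For $n=0$ and $n=k$ they are $\chi^2$ variables with $\theta_{n,j}$ degrees of freedom. With $\Gamma_n={\rm diag}(\gamma_{n,j})_j$ and the shift $Se_j=e_{j+1}$ on $\ell^2$, define
\begin{equation}\label{defY}
\begin{split}
Y&=\Gamma_k^{-1/2}(I+S)\Gamma_{k-1}^{-1}\cdots(I+S)\Gamma_1^{-1}(I+S)\Gamma_0^{-1/2},\\
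\eta&=\Gamma_k^{-1/2}(I+S)\Gamma_{k-1}^{-1}\cdots(I+S)\Gamma_1^{-1}e_1 .
\end{split}
\end{equation}
Since $\gamma_{n,j}/j\to2c/k$, the operator $Y$ is almost surely Hilbert-Schmidt.

We need three published facts about the real Laguerre ensemble $0<x_1<\dots<x_N$, whose density is proportional to
\begin{equation}\label{LOE}
|\Delta(x)|\prod_ix_i^{(\nu-1)/2}e^{-x_i/2},\qquad\nu\geqslant1,
\end{equation}
where $\Delta$ is the Vandermonde determinant.
\begin{enumerate}
\item[(L1)] As $N\to\infty$, the $Nx_i$ converge in finite-dimensional distributions to the hard edge process $0<\zeta_1<\zeta_2<\cdots$ of order $\nu$ \cite{RR}.
\item[(L2)] As $i\to\infty$, $\zeta_i/i^2$ converges in probability to a positive constant \cite{Hol}.
\item[(L3)] As $\nu\to\infty$, the points $(\nu/2)^{2/3}(1-4\zeta_i/\nu^2)$ converge in finite-dimensional distributions to the GOE Airy points \cite{DLV}.
\end{enumerate}

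\begin{theorem}\label{th:lattice}
Let $c=1$, $k\geqslant2$ and $b\geqslant2$. There is a deterministic constant $C=C(k,b)>0$ such that the squared singular values of $Y$ have the law of $(C\zeta_i^{-k})_{i\geqslant1}$, with $\nu=k(b-1)-1$.
\end{theorem}

\section{Spectral coordinates for a finite folded network}\label{sec:coord}

This section is deterministic. We fix $N$ and $k$, and write $\dlog x=\prod_i\rmd x_i/x_i$. The letter $C$ denotes positive constants that may change from line to line.

\subsection{Positive frames}

A \emph{frame} is a positive definite $N\times N$ matrix $\Lambda$ together with vectors $v_0,\dots,v_{k-1}\in\R^N$. We extend the vectors to all $s\in\mathbb Z$ by $v_{s+k}=\Lambda v_s$. The group $O(N)$ acts on frames.

Suppose that $\Lambda$ has simple eigenvalues $\lambda_1,\dots,\lambda_N$, labelled in any order, with unit eigenvectors $f_i$. Put
\[
U_i(s)=\langle v_s,f_i\rangle,\qquad W_I(s)=\det[U_i(s+p)]_{i\in I,\ 0\leqslant p<|I|}\quad\text{for }I\subset\{1,\dots,N\}.
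\]
Then $U_i(s+k)=\lambda_iU_i(s)$, and we say that $U_i$ has multiplier $\lambda_i$. Write $W_j=W_{\{1,\dots,j\}}$ and $W_0=1$. Call a sequence \emph{signed} if it is everywhere positive or everywhere negative. Call the frame \emph{positive} if its spectrum is simple and every $W_I$ is signed. For a positive frame, define
\begin{equation}\label{rw}
V_j=\frac{W_j}{W_{j-1}},\qquad r_j(s)=\frac{V_j(s+1)}{V_j(s)},\qquad w_j=U_j(0)^2 .
\end{equation}
Each $r_j$ is positive and $k$-periodic, and $\prod_sr_j(s)=\lambda_j$. Here and below, sums and products over $s$ run over $0\leqslant s<k$.

\begin{lemma}\label{lem:rows}
\begin{enumerate}
\item[(a)] A frame with simple spectrum is positive as soon as $W_1,\dots,W_N$ are signed for one labelling.
\item[(b)] The variables $(r,w)$ identify the labelled positive frames, modulo $O(N)$, with the pairs $r\in(0,\infty)^{N\times k}$, $w\in(0,\infty)^N$ whose row products $\lambda_j$ are distinct. Moreover
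\begin{equation}\label{jac1}
|\Delta(\lambda)|\,\rmd\lambda\prod_{i,s}\rmd U_i(s)=C\,\det\Lambda\,\prod_s|W_N(s)|\ \dlog r\ \dlog w .
\end{equation}
\item[(c)] Relabelling the eigenvalues preserves the measure $\dlog r$, the sum $\sum_{j,s}r_j(s)$, and each product $\prod_jr_j(s)=W_N(s+1)/W_N(s)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume that $W_1,\dots,W_N$ are signed, and let $(Tf)(s)=f(s+1)$. The monic difference operator of order $j$ that annihilates $U_1,\dots,U_j$ is $D_j=(T-r_j)\cdots(T-r_1)$. For $i\geqslant j$ we have $D_{j-1}U_i=W_{\{1,\dots,j-1,i\}}/W_{j-1}$.

On the $k$-dimensional space of sequences with multiplier $\lambda>0$, the operator $T-r_j$ has determinant $\pm(\lambda-\lambda_j)$. Suppose that $\lambda\neq\lambda_j$ and that $(T-r_j)f$ is signed. Then $f/V_j$ is strictly monotone and has multiplier $\lambda/\lambda_j\neq1$. It tends to zero at one end, so $f$ is signed. Taking $f=D_{j-1}U_{j+1}$ shows that the hypothesis of (a) survives the exchange of the labels $j$ and $j+1$. This proves (a).

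Given $r$, the sequence $V_j$ is determined up to a scalar. The equation $D_{j-1}U_j=V_j$ has a unique solution with multiplier $\lambda_j$, and this solution is signed. The scalar is fixed by $w_j$, up to the sign of $f_j$. This gives the bijection in (b). For fixed $(\lambda_i,U_i)_{i<j}$,
\[
\prod_{i<j}|\lambda_j-\lambda_i|\ \rmd\lambda_j\,\rmd U_j=\rmd\lambda_j\,\rmd V_j=\tfrac12\,\lambda_j\prod_s|V_j(s)|\ \dlog r_j\ \dlog w_j .
\]
The product over $j$ is \eqref{jac1}.

By \eqref{jac1}, the measure $\dlog r\,\dlog w$ does not depend on the labelling. Relabelling permutes the $w_j$ and acts on $r$ independently of $w$, so it preserves $\dlog r$. The operator $D_N$ does not depend on the labelling either, and
\begin{equation}\label{c1}
D_N=T^N-c_1(s)T^{N-1}+\cdots,\qquad\sum_sc_1(s)=\sum_{j,s}r_j(s).
\end{equation}
This proves (c).
\end{proof}

\begin{remark}
The exchange of two rows of $r$ is the geometric $R$-matrix \cite{LP}. The invariance in (c) is a form of the Burke property of the periodic Pitman transform \cite{CGS}.
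\end{remark}

\subsection{The network and its spectral data}

Let $J$ be the lower triangular $N\times N$ matrix of ones, and let $\one=Je_1$. Given positive numbers $\gamma_{n,j}$, for $0\leqslant n\leqslant k$ and $1\leqslant j\leqslant N$, define a frame by
\begin{equation}\label{network}
\begin{gathered}
L_0=\Gamma_0^{1/2},\qquad L_n=L_{n-1}J\Gamma_n\quad(0<n<k),\qquad L=L_k=L_{k-1}J,\\
v_n=L_n\one\quad(0\leqslant n<k),\qquad\Lambda=L\Gamma_kL^{\top}.
\end{gathered}
\end{equation}
For $n<k$ the diagonal entries of $L_n$ are $\ell_{n,j}=\gamma_{0,j}^{1/2}\gamma_{1,j}\cdots\gamma_{n,j}$. We also set
\[
\pi_j=\gamma_{k,j}L_{jj}^2=\gamma_{0,j}\gamma_{1,j}^2\cdots\gamma_{k-1,j}^2\gamma_{k,j},\qquad
Q=\sum_{j_0\geqslant j_1\geqslant\dots\geqslant j_k}\gamma_{0,j_0}\gamma_{1,j_1}\cdots\gamma_{k,j_k}.
\]

\begin{proposition}\label{prop:bij}
The map \eqref{network} is a bijection from $(0,\infty)^{(k+1)\times N}$ onto the positive frames modulo $O(N)$. Under this bijection,
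\begin{gather}
\det\Lambda=\prod_j\pi_j,\qquad\prod_s|W_N(s)|=\prod_j\Big(\pi_j^{\,j-1}\prod_{n<k}\ell_{n,j}\Big),\label{monomials}\\
\sum_jw_j=\sum_j\gamma_{0,j},\qquad\sum_{j,s}r_j(s)=\sum_{0<n<k}\sum_j\gamma_{n,j}+Q,\label{potentials}\\
\dlog\gamma=C\ \dlog r\ \dlog w .\label{volume}
\end{gather}
\end{proposition}

\begin{proof}
\emph{Flags.} Let $F^n_j$ be the span of the first $j$ columns of $L_n$. The first $j$ columns of $J$ span the same space as $\one,e_1,\dots,e_{j-1}$. Hence
\begin{equation}\label{flagrec}
F^{n+1}_j=\R v_n+F^n_{j-1},\qquad0\leqslant n<k .
\end{equation}
The flag $F^0$ is the coordinate flag, and $F^k=\Lambda F^0$ because $L^{-1}\Lambda$ is upper triangular. Extend the flags by $F^{n+k}=\Lambda F^n$. Iterating \eqref{flagrec} gives
\begin{equation}\label{flags}
F^n_j={\rm span}(v_{n-1},\dots,v_{n-j}),\qquad n\in\mathbb Z .
\end{equation}
In particular, any $N$ consecutive vectors $v_s$ form a basis.

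\emph{The frame is positive.} The matrix $\Lambda$ is nonsingular and totally nonnegative, and its entries are positive. By the theory of oscillatory matrices \cite{GK}, its spectrum is simple. Moreover, if $\lambda_1>\dots>\lambda_N$, all coordinates of $f_1\wedge\dots\wedge f_j$ have the same strict sign. For $s\geqslant0$,
\[
v_s=\Gamma_0^{1/2}JG_1JG_2\cdots JG_sJe_1,
\]
where $(G_n)$ is the $k$-periodic sequence of totally nonnegative matrices with $G_n=\Gamma_n$ for $0<n<k$ and $G_k=\Gamma_kL^\top\Gamma_0^{1/2}$. Multivectors with nonnegative coordinates are preserved by totally nonnegative matrices and by $\omega\mapsto e_1\wedge\omega$. Induction on $j$ therefore shows that $v_s\wedge\dots\wedge v_{s+j-1}$ has nonnegative coordinates. It is nonzero, so its scalar product $W_j(s)$ with $f_1\wedge\dots\wedge f_j$ has a fixed strict sign for $s\geqslant0$. Since $W_j$ has a positive multiplier, it is signed, and Lemma~\ref{lem:rows}(a) applies.

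\emph{The inverse map.} Take any positive frame and define $F^n$ by \eqref{flags}. By the Cauchy-Binet formula,
\begin{equation}\label{gram}
\det\big[\langle v_{n-p},v_{-q}\rangle\big]_{p,q=1}^j=\sum_{|I|=j}W_I(n-j)\,W_I(-j)>0 .
\end{equation}
Rotate the frame so that $F^0$ is the coordinate flag. Then \eqref{gram} says that each $F^n_j$ is transversal to ${\rm span}(e_{j+1},\dots,e_N)$. For $n=1$ this means that no coordinate of $v_0$ vanishes. We make these coordinates positive, which fixes the rotation and defines $\Gamma_0$.

Suppose that $L_{n-1}$ has been constructed, with $0<n<k$. The lower triangular matrix $L_{n-1}J$ sends the coordinate flag to $F^n$. The transversality of $F^{n+1}$ means that no coordinate of $(L_{n-1}J)^{-1}v_n$ vanishes, and these coordinates define $\Gamma_n$. Finally $LF^0=F^k=\Lambda F^0$. So $L^{-1}\Lambda L^{-\top}$ is both upper triangular and symmetric, and it defines $\Gamma_k$.

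This construction inverts \eqref{network}. It yields continuous nonvanishing functions $\gamma_{n,j}$ on the set of $(r,w)$ with $\lambda_1>\dots>\lambda_N$. That set is convex in logarithmic coordinates, and the $\gamma_{n,j}$ are positive on the image of \eqref{network}. Hence they are positive everywhere, and the map is a bijection.

\emph{Proof of \eqref{monomials}.} Let $d_j(n)$ be the absolute value of the minor of $(v_{n-1},\dots,v_{n-j})$ on the first $j$ rows. Applying $L_n^{-1}$ and using \eqref{flags} gives $d_j(n+1)=\ell_{n,j}d_{j-1}(n)$ for $0\leqslant n<k$. The leading principal minors of $\Lambda$ are $\pi_1\cdots\pi_j$, so $d_j(k)=\pi_1\cdots\pi_j\,d_j(0)$. Therefore $P_j=\prod_{n=0}^{k-1}d_j(n)$ satisfies
\[
\pi_1\cdots\pi_j\,P_j=P_{j-1}\prod_{n<k}\ell_{n,j},\qquad P_0=1 .
\]
Since $\prod_s|W_N(s)|=(\det\Lambda)^NP_N$, we obtain \eqref{monomials}.

\emph{Proof of \eqref{potentials}.} Both sides of the first identity equal $\|v_0\|^2$. The operator $D_N$ annihilates the sequence $(v_s)$. So the numbers $c_1(s)$ in \eqref{c1} are, up to a cyclic shift, the ratios of $v_{n+1}$ to $v_n$ in the line $\R^N/F^n_{N-1}$, for $0\leqslant n<k$. Such a ratio is the last coordinate of $L_n^{-1}v_{n+1}$. For $n<k-1$ this vector is $J\Gamma_{n+1}\one$, whose last coordinate is $\sum_j\gamma_{n+1,j}$. For $n=k-1$ it is $J\Gamma_kL^\top v_0$, whose last coordinate is $Q$.

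\emph{Proof of \eqref{volume}.} Near the image of \eqref{network}, we use as coordinates on all frames the matrices $\Gamma_0,\dots,\Gamma_{k-1}$ defined by $v_n=L_n\one$, together with the symmetric matrix $K=L^{-1}\Lambda L^{-\top}$. Then
\[
\rmd\Lambda\,\rmd v=C\,(\det L)^{N+1}\,\rmd K\prod_{n<k}\prod_j\ell_{n,j}\,\dlog\gamma_{n,j}.
\]
Locally the image is the set where $K$ is diagonal. It remains to find how rotations move the off-diagonal entries of $K$.

Rotate the frame by $O=e^{\epsilon\Omega}$, with $\Omega$ antisymmetric, and let $L^\epsilon$ be the new matrix $L$. Let $P$ be the derivative of $(L^\epsilon)^{-1}OL$ at $\epsilon=0$. For $j<i$, the derivative of $K_{ji}$ is
\[
\gamma_{k,i}P_{ji}+\gamma_{k,j}P_{ij}.
\]
Since $L^\epsilon$ is lower triangular, $P_{ji}=(L^{-1}\Omega L)_{ji}$. This involves only the $\Omega_{j'i'}$ with $j'\leqslant j$ and $i'\geqslant i$, and the coefficient of $\Omega_{ji}$ is $L_{ii}/L_{jj}$.

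For $P_{ij}$, note that \eqref{flagrec} holds for all nearby frames. So the first $j$ columns of $L$ span the same space as the first $j$ terms of the list $v_{k-1},\dots,v_0,e_1,e_2,\dots$ If $\Omega$ annihilates $e_1,\dots,e_{j-1}$, it follows that $(L^\epsilon)^{-1}OL$ preserves ${\rm span}(e_1,\dots,e_j)$, and $P_{ij}=0$. Hence $P_{ij}$ involves only the $\Omega_{j'i'}$ with $j'<j$.

Order the pairs by increasing $j$ and then by decreasing $i$. The map from $\Omega$ to the off-diagonal variation of $K$ is then triangular, with determinant $\prod_{j<i}\gamma_{k,i}L_{ii}/L_{jj}$. Collecting the factors,
\[
\rmd\Lambda\,\rmd v=C\prod_j\Big(\pi_j^{\,j}\prod_{n<k}\ell_{n,j}\Big)\,\dlog\gamma\ \rmd O,
\]
where $\rmd O$ is the Haar measure. Weyl's integration formula gives $\rmd\Lambda\,\rmd v=C|\Delta(\lambda)|\,\rmd\lambda\,\rmd U\,\rmd O$. Comparing the two expressions by means of \eqref{jac1} and \eqref{monomials} proves \eqref{volume}.
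\end{proof}

\section{From the Laguerre ensemble to the log-gamma polymer}\label{sec:lattice}

\subsection{An exactly solvable measure on frames}

From now on we order the eigenvalues as $\lambda_1<\dots<\lambda_N$. Set $\alpha=(b-c)/2$, and let $\PP_N$ be the probability measure on positive frames proportional to
\begin{equation}\label{PN}
(\det\Lambda)^\alpha\prod_s|W_N(s)|^{c/k}\ \exp\Big(-\sum_{j,s}r_j(s)-\frac12\sum_jw_j\Big)\,\dlog r\ \dlog w .
\end{equation}
The sequences $u_i=U_i/U_i(0)$ depend only on $r$. With $\alpha_s=\alpha+c(k-1-s)/k$, the measure \eqref{PN} equals
\begin{equation}\label{PNspec}
\big|\det[u_i(p)]_{1\leqslant i\leqslant N,\,0\leqslant p<N}\big|^c\ \prod_{j,s}r_j(s)^{\alpha_s}e^{-r_j(s)}\,\dlog r\ \times\ \prod_jw_j^{c/2}e^{-w_j/2}\,\dlog w .
\end{equation}
By Lemma~\ref{lem:rows}(c), the product of Gamma weights in $r$ is invariant under relabelling, for any positive exponents $\alpha_s$. Since $u_1(p)=r_1(0)\cdots r_1(p-1)$, every $u_i(p)$ has moments of all positive orders under this product measure. So \eqref{PNspec} has finite mass. Under $\PP_N$, \emph{the $w_j$ are i.i.d.\ $\chi_c^2$ variables independent of $r$}.

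\begin{proposition}\label{prop:LOE}
Let $c=1$. Under $\PP_N$ the points $x_i=2k\lambda_i^{1/k}$ have the Laguerre density \eqref{LOE}, with $\nu=k(b-1)-1$.
\end{proposition}

\begin{proof}
The determinant in \eqref{PNspec} does not vanish on the connected set $\{\lambda_1<\dots<\lambda_N\}$, so we may drop the absolute value. Let $\boldsymbol\alpha=(\alpha_s)$ be arbitrary positive exponents. Push the signed measure
\[
\det[u_i(p)]\,\prod_{j,s}r_j(s)^{\alpha_s}e^{-r_j(s)}\,\dlog r
\]
forward to the row products, taken in any order. Call its density with respect to $\dlog\lambda$ $\Psi^N_{\boldsymbol\alpha}(\lambda)$. The function $g_{\boldsymbol\alpha}=\Psi^1_{\boldsymbol\alpha}$ has Mellin transform $\prod_s\Gamma(\alpha_s+y)$.

Expand the determinant along the column $p=0$, whose entries all equal one. In the term that omits $u_i$, relabel so that $i$ comes last. The minor then depends only on the first $N-1$ rows of the new array $r$, and it equals
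\[
\det[u_j(p)]_{j\neq i,\ 1\leqslant p<N}=\det[u_j(p)]_{j\neq i,\ 0\leqslant p<N-1}\ \prod_{j<N}r_j(0).
\]
The last product raises $\alpha_0$ by one in these rows. Writing $\boldsymbol\alpha^{(p)}$ for $\boldsymbol\alpha$ with $\alpha_0$ raised by $p$, we obtain
\[
\Psi^N_{\boldsymbol\alpha}(\lambda)=\sum_i(-1)^{i-1}g_{\boldsymbol\alpha}(\lambda_i)\,\Psi^{N-1}_{\boldsymbol\alpha^{(1)}}\big((\lambda_j)_{j\neq i}\big).
\]
By induction, $\Psi^N_{\boldsymbol\alpha}(\lambda)=\det[g_{\boldsymbol\alpha^{(p)}}(\lambda_i)]$. The Mellin transform shows that $g_{\boldsymbol\alpha^{(p)}}$ is a polynomial of degree $p$ in $\lambda\partial_\lambda$ applied to $g_{\boldsymbol\alpha}$.

For our exponents, the Gauss multiplication formula gives $\prod_s\Gamma(\alpha_s+y)=Ck^{-ky}\Gamma(k\alpha+ky)$. Hence $g_{\boldsymbol\alpha}=Cx^{k\alpha}e^{-x/2}$ with $x=2k\lambda^{1/k}$, and $g_{\boldsymbol\alpha^{(p)}}/g_{\boldsymbol\alpha}$ is a polynomial of degree exactly $p$ in $x$. The determinant is therefore proportional to $\Delta(x)\prod_ix_i^{k\alpha}e^{-x_i/2}$, and $k\alpha-1=(\nu-1)/2$.
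\end{proof}

\subsection{The weights near the wall}

By Proposition~\ref{prop:bij} and \eqref{theta}, the measure $\PP_N$ is also proportional to
\begin{equation}\label{PNgamma}
e^{-Q}\prod_{j=1}^N\Big(\gamma_{0,j}^{\theta_{0,j}/2}e^{-\gamma_{0,j}/2}\ \gamma_{k,j}^{\theta_{k,j}/2}\prod_{0<n<k}\gamma_{n,j}^{\theta_{n,j}}e^{-\gamma_{n,j}}\Big)\,\dlog\gamma .
\end{equation}
The weights interact only through $Q$. Define
\[
R^0_j=1,\qquad R^{n+1}_j=\sum_{l\geqslant j}\gamma_{n,l}R^n_l,\qquad\kappa_N=2R_1^k,
\]
so that $Q=\sum_j\gamma_{k,j}R^k_j$.

\begin{lemma}\label{lem:wall}
As $N\to\infty$, $\kappa_N\to\infty$ in probability. The array formed by the $\gamma_{n,j}$ with $n<k$ and by the $\kappa_N\gamma_{k,j}$ converges in finite-dimensional distributions to the independent weights of \eqref{defY}. If $C_N$ is deterministic and $C_N/\kappa_N$ converges jointly with this array along a subsequence, then the two limits are independent.
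\end{lemma}

\begin{proof}
The polynomial $Q$ is linear in each level $\gamma_{n,\cdot}$. Given the other levels, the variables of one level are therefore independent Gamma variables. This has three consequences.

First, each $\gamma_{n,j}$ with $n<k$ is tight, because its conditional rate is at least $1/2$. Second, the variables $g_j=\gamma_{k,j}R_j^k$ are independent ${\rm Gamma}(\theta_{k,j}/2)$ variables, independent of the levels $n<k$. Third, for $0<n<k$, the variables $g_{n,j}=\gamma_{n,j}(1+\partial Q/\partial\gamma_{n,j})$ are independent over $j$, with laws ${\rm Gamma}(\theta_{n,j})$.

Every monomial of $Q$ has $j_k\leqslant j_n$. So for $0<n<k$ and $M\leqslant N$,
\begin{equation}\label{lower}
\sum_{j\leqslant M}\gamma_{n,j}\ \geqslant\ \sum_{j\leqslant M}g_{n,j}-\sum_{j\leqslant M}g_j .
\end{equation}
The two sums on the right are concentrated around $cM^2/k$ and $cM^2/(2k)$. Hence the left side tends to infinity in probability as $M\to\infty$, uniformly in $N\geqslant M$.

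We claim that $\epsilon_{n,j}=R^n_j/R^{n+1}_j\to0$ in probability, for each fixed $j$ and each $n<k$. For $n=0$, this holds because $R_1^1=\sum_jw_j$ has law $\chi^2_{cN}$, while $R_1^1-R_j^1$ is tight. If the claim holds for $n-1$, then $R^n_{j+1}/R^n_j=1-\gamma_{n-1,j}\epsilon_{n-1,j}\to1$ for each $j$. Since $R^n_l$ decreases in $l$,
\[
\frac1{\epsilon_{n,j}}\ \geqslant\ \frac{R^n_M}{R^n_j}\sum_{l=j}^M\gamma_{n,l}.
\]
Letting $N\to\infty$ and then $M\to\infty$ proves the claim for $n$, by \eqref{lower}. In particular $\kappa_N=2\prod_n\epsilon_{n,1}^{-1}\to\infty$.

Now fix $M$, integrate out level $k$, and condition on the $\gamma_{n,j}$ with $n<k$ and $j>M$. These determine all the $R^n_{M+1}$. With respect to the independent law, the remaining weights have a conditional density proportional to
\[
\prod_{j\leqslant M}\big(R^k_j/R^k_{M+1}\big)^{-\theta_{k,j}/2}\ \leqslant\ 1 .
\]
Each ratio equals $1+\sum_{n<k}\epsilon_{n,M+1}\cdots\epsilon_{k-1,M+1}\,p_{n,j}$, where $p_{n,j}$ is a fixed polynomial in the weights of the first $M$ sites. By the claim and dominated convergence, the conditional law tends to the independent law in total variation, in probability. Finally $\kappa_N\gamma_{k,j}=2g_j(1+o(1))$ and $\kappa_N=2R^k_{M+1}(1+o(1))$. This proves the last two assertions.
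\end{proof}

\subsection{Singular values of the infinite network}

Let $\rho_Y$ be the spectral measure of $YY^\top$ at $\eta$. The next proposition contains Theorem~\ref{th:lattice}.

\begin{proposition}\label{prop:inf}
For any $c>0$, one can couple the weights of $Y$ with a sequence $m_1\geqslant m_2\geqslant\cdots$ and with i.i.d.\ $\chi_c^2$ variables $w_i$ independent of $(m_i)$, in such a way that
\begin{equation}\label{coupling}
m_i\geqslant\sigma_i(Y)^2,\qquad\rho_Y=\sum_iw_im_i\,\delta_{m_i}.
\end{equation}
If $c=1$, then in addition $m_i=\sigma_i(Y)^2=C\zeta_i^{-k}$, with $C$ deterministic and $\nu=k(b-1)-1$.
\end{proposition}

\begin{proof}
Let $Y_N$ and $\eta_N$ be the $N$-dimensional versions of \eqref{defY}, built from the array of Lemma~\ref{lem:wall}. With $E={\rm diag}((-1)^{j-1})$ we have $EJ^{-1}E=I+S$. Hence
\[
Y_N^\top Y_N=\kappa_N^{-1}E\Lambda^{-1}E,\qquad\eta_N=Y_NEv_0 .
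\]
So the squared singular values of $Y_N$ are $m_i^N=1/(\kappa_N\lambda_i)$. The spectral measure of $Y_NY_N^\top$ at $\eta_N$ is $\rho_N=\sum_iw_im_i^N\delta_{m_i^N}$.

The matrix $Y_N$ is banded and $\eta_N$ has $k$ nonzero entries. For large $N$, each moment of $\rho_N$ and each leading principal submatrix of $Y_N^\top Y_N$ is therefore a fixed continuous function of finitely many weights. In particular $\|\eta_N\|^2\geqslant w_1m_1^N$ is tight, and so is $m_1^N$. Pass to a subsequence and to a Skorokhod coupling in which the weights, the $w_i$ and the $m_i^N$ converge almost surely. Call the last limits $m_i$.

Cauchy interlacing with the principal submatrices gives $m_i\geqslant\sigma_i(Y)^2>0$. Fatou's lemma gives $\sum_iw_im_i<\infty$, so $m_i\to0$. The measures $\rho_N$ have uniformly bounded supports, and their moments converge to those of $\rho_Y$. Therefore $\rho_Y=\sum_iw_im_i\delta_{m_i}$ on $(0,\infty)$. There is no mass at zero, because $Y^\top$ is a product of bounded injective operators on $\ell^2$. This proves \eqref{coupling}.

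The $w_i$ are independent of $r$, but the scale $\kappa_N$ depends on them:
\[
\kappa_N=2\langle v_{k-1},v_0\rangle=2\sum_iw_iu_i(k-1).
\]
From $v_{k-1}=\Lambda e_1/(\gamma_{k,1}L_{11})$ we get
\[
w_iu_i(k-1)\ \leqslant\ \frac{\sqrt{w_i}}{m_i^N\,\kappa_N\gamma_{k,1}\,L_{11}},
\]
which is tight for each $i$. Since $\kappa_N\to\infty$, deleting the first $p$ terms of the sum changes $\kappa_N$ by a factor $1+o(1)$. The truncated sum and the $\lambda_i$ are jointly independent of $w_1,\dots,w_p$. Hence $(w_i)$ is independent of $(m_i)$ in the limit.

Let $c=1$. By Proposition~\ref{prop:LOE},
\[
m_i^N=\frac{(2kN)^k}{\kappa_N}\,(Nx_i)^{-k}.
\]
By (L1), along a further subsequence $m_i=C\zeta_i^{-k}$, where $C\in(0,\infty)$ is the limit of the first factor. The $m_i$ are then distinct, and each is an eigenvalue of $YY^\top$ by \eqref{coupling}. So $m_i\leqslant\sigma_i(Y)^2$, and equality holds. By (L2), $i^{2k}\sigma_i(Y)^2$ converges in probability to a fixed multiple of $C$. Thus $C$ is a function of the weights of $Y$. By Lemma~\ref{lem:wall} it is also independent of them, so it is deterministic.
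\end{proof}

\section{Continuum limit and convergence to the GOE}\label{sec:cont}

Fix $t,c>0$, let $b\to\infty$ and take $k=\lfloor tb^2/4\rfloor$. This is the intermediate disorder scaling of \cite{AKQ}. We prove the following lemma in Appendix~\ref{app:SHE}. In it, $1_R$ denotes multiplication by the indicator of $[0,R]$.

\begin{lemma}\label{lem:SHE}
There are constants $B_b>0$, and isometric embeddings of $\ell^2$ into $L^2(\R_+)$ and into $L^2(\R)$, with the following properties. For each $R<\infty$, the pair $(B_bY1_R,\,B_b\eta)$ converges in law to $(X1_R,\,z)$, in the Hilbert-Schmidt and $L^2$ norms. Moreover $B_b^2\,\E\|\eta\|^2\to\E\|z\|^2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The total mass of $\rho_Y$ is $\|\eta\|^2$. So \eqref{coupling} and \eqref{HS} give
\begin{equation}\label{mass}
B_b^2\,\E\|Y\|_{\rm HS}^2\ \leqslant\ B_b^2\,\E\sum_im_i\ =\ c^{-1}B_b^2\,\E\|\eta\|^2\ \longrightarrow\ \E\|X\|^2_{\rm HS}.
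\end{equation}
By Fatou's lemma applied to $B_bY1_R$,
\[
\limsup_{b\to\infty}B_b^2\,\E\|Y-Y1_R\|^2_{\rm HS}\ \leqslant\ \E\|X-X1_R\|^2_{\rm HS}=e^{-cR}\,\E\|X\|^2_{\rm HS}.
\]
The cutoff can therefore be removed, and $(B_bY,B_b\eta)\to(X,z)$ in law. It follows that the squared singular values converge in law in $\ell^1$, jointly with the spectral measures.

Fatou's lemma and \eqref{mass} also give $B_b^2\,\E\sum_i(m_i-\sigma_i(Y)^2)\to0$. Hence $(B_b^2m_i)$ has the same $\ell^1$ limit $(\sigma_i^2)$. Since the $w_i$ are independent of $(m_i)$, we can pass to the limit in \eqref{coupling}. This proves (i).

Let $c=1$. By Theorem~\ref{th:lattice}, the sequence $B_b^2\sigma_i(Y)^2$ has the law of $C_b\,(4\zeta_i/\nu^2)^{-k}$, with $C_b$ deterministic. Since $\nu\sim kb$,
\[
k\,(2/\nu)^{2/3}\sim(4k/b^2)^{1/3}\longrightarrow t^{1/3}.
\]
By (L3), the variables $(4\zeta_i/\nu^2)^{-k}$ converge jointly to $e^{t^{1/3}a_i}$, where the $a_i$ are GOE Airy points. The limit $\sigma_1$ is finite and not identically zero, so $C_b$ stays in a compact subset of $(0,\infty)$. Hence $(\sigma_i^2)\overset{d}{=}(Ce^{t^{1/3}a_i})$ for a constant $C>0$. In Appendix~\ref{app:moment} we show that
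\begin{equation}\label{firstmoment}
\E\|z\|^2=e^{-t/12}\,\E\sum_ie^{t^{1/3}a_i}.
\end{equation}
Together with \eqref{HS}, this gives $C=e^{-t/12}$. The last sentence of (ii) now follows from (i).
\end{proof}

\section{Conclusion}

The GOE points and the $\chi^2$ weights that describe the critical half-line KPZ equation are the spectral data of one operator built from the SHE, at each fixed time. The exponent $1/2$ in \eqref{known} is half the tilt $c$. Other tilts give other point processes and other exponents, and all of them represent the same height distribution.

Our results have three limitations. They concern the critical wall only, and we have no operator for the Pfaffian kernel of \cite{KLD} at general $A$. For $c\neq1$ we have not identified the law of the singular values, although \eqref{PNspec} describes its finite-dimensional counterpart. Finally, our operator is built from the full-line noise, and its link to the half-line equation is an identity in law at a fixed time. It would be interesting to find a pathwise map between folding in space and folding in time.

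\appendix

\section{Convergence of the folded polymer to the SHE}\label{app:SHE}

We prove Lemma~\ref{lem:SHE}. Let $\delta=2/b$, and place the vertex $(n,j)$ at time $nt/(2k)$ and position $\delta(2j-2-n)$. The entries of $Y$ are then sums over simple random walk paths of duration $t/2$ and variance $k\delta^2\to t$. The sites of one level are $2\delta$ apart, and we embed $\ell^2$ in $L^2$ by step functions on cells of this length. Each vertex occupies a space-time cell of area $v=\delta t/k\sim\delta^3$.

Restrict the starting point to $x\leqslant R$. On all vertices that can be reached, $\theta=b+O(1)$. For an interior vertex at position $y$, write
\[
\frac{b-1}{\gamma}=q\Big(1+\frac{\omega}{\sqrt{\theta-2}}\Big),\qquad q=\frac{b-1}{\theta-1},\qquad\log q=-\frac{cy}{t}\cdot\frac{t}{2k}\,(1+o(1)).
\]
The variables $\omega$ are independent and centred, with unit variance and bounded fourth moments. The kernel of $(\frac{b-1}2)^kY$ is
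\begin{equation}\label{kernel}
\frac1{2\delta}\,\mathbf E_x\Big[\prod_{0<n<k}q\Big(1+\frac\omega{\sqrt{\theta-2}}\Big)\,;\ \text{the walk ends at }y\Big],
\end{equation}
multiplied by two end factors $\sqrt{(b-1)/\gamma}$. These are independent of \eqref{kernel} and tend to one in $L^2$ uniformly, so they may be dropped. The function representing $(\frac{b-1}2)^k\eta$ has the same form, with the walk started at the vertex $(1,1)$. Its prefactor is $\frac12\sqrt{2\delta(b-1)}$, which tends to one.

Expand \eqref{kernel} as a multilinear polynomial in the $\omega$. Mark $p$ vertices at positions $y_1,\dots,y_p$, with $y_0=x$, $y_{p+1}=y$ and time gaps $s_0,\dots,s_p$. We have $(2\delta)^2/b\sim2v$. By the local limit theorem and the invariance principle for bridges, the corresponding coefficient is asymptotic to
\[
(2v)^{p/2}\prod_{i=0}^p\mathcal P_{s_i}(y_{i+1},y_i),
\]
where $\mathcal P_s$ is the heat kernel of $\partial_y^2-cy/t$.

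We also need a dominating function. A random walk bridge stays within a sub-Gaussian distance of its chord. So the mean of $\prod q$ over the $i$-th segment is at most $C\exp(Cs_i(|y_i|+|y_{i+1}|))$. Combine this with the Gaussian upper bound on the transition probabilities and with the inequality
\[
\sum_i\frac{(y_{i+1}-y_i)^2}{s_i}\ \geqslant\ \frac2t\,\max_i|y_i-x|^2 .
\]
Half of the Gaussian exponent absorbs the potential, and the coefficient is at most
\[
v^{p/2}\,C_R^{\,p+1}\,e^{-|y|}\prod_{i=0}^ps_i^{-1/2}e^{-(y_{i+1}-y_i)^2/(Cs_i)} .
\]
As a function of the marked points, the last product has squared $L^2$ norm at most $C^{p+1}/\Gamma(\frac{p+1}2)$. So the rescaled coefficients converge in $L^2$ in each degree, along any convergent sequence of endpoints. High degrees and large $|y|$ are uniformly negligible.

These are the hypotheses of \cite[Theorem 2.3]{CSZ}, under which multilinear polynomials converge jointly in law to the corresponding Wiener chaos series. Here the limit is the propagator $\mathcal Z(y,x)$, over the time $t/2$, of the SHE with the additional potential $-cy/t$. The convergence along arbitrary sequences of endpoints also makes the fields asymptotically equicontinuous in mean square. Approximation by step functions on a fixed grid then gives convergence in law in $L^2(\R\times[0,R])$. It holds jointly with the convergence of the rescaled $\eta$ to $\mathcal Z(\cdot,0)$ in $L^2(\R)$, and the second moments converge.

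It remains to remove the potential. Let $\phi(s)=c(s^2/t-s)$, so that
\[
\phi(0)=0,\qquad\phi'(0)=-c,\qquad\phi'(t/2)=0,\qquad\phi''=2c/t .
\]
Shift the Brownian paths by $\phi$. The bulk term of the Cameron-Martin density cancels the linear potential, and the only boundary term is $e^{-cx/2}$. Applied to each chaos kernel, this gives
\[
\mathcal Z\big(y+\phi(t/2),\,x\big)=C\,\widetilde Z_{t/2}(y,x)\,e^{-cx/2}.
\]
Here $C$ is deterministic, and $\widetilde Z$ solves \eqref{SHE} with the white noise $\xi(y+\phi(s),s)$. We absorb the translation into the embedding and the constant into $B_b$. \qed

\section{Calculation of the first moment}\label{app:moment}

We prove \eqref{firstmoment}. Let $f(t)=\E\|Z_{t/2}(\cdot,0)\|^2$. The It\^o isometry gives
\[
f(t)=\frac1{\sqrt{4\pi t}}+\int_0^t\frac{f(s)\,\rmd s}{\sqrt{4\pi(t-s)}} .
\]
The Laplace transform of $f$ is therefore $1/(2\sqrt p-1)$, and
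\begin{equation}\label{ft}
f(t)=\frac1{\sqrt{4\pi t}}+\frac14\,e^{t/4}\,{\rm erfc}\Big(-\frac{\sqrt t}2\Big).
\end{equation}
The GOE Airy points have the density \cite{For}
\[
\int_0^\infty{\rm Ai}(x+p)^2\,\rmd p+\frac12\,{\rm Ai}(x)\int_{-\infty}^0{\rm Ai}(x+q)\,\rmd q .
\]
For $\tau>0$ we have \cite[Lemma 2.6]{Ok}
\[
\int_\R e^{\tau x}{\rm Ai}(x+p){\rm Ai}(x+q)\,\rmd x=\frac1{\sqrt{4\pi\tau}}\exp\Big(\frac{\tau^3}{12}-\frac{\tau(p+q)}2-\frac{(p-q)^2}{4\tau}\Big).
\]
Take $\tau=t^{1/3}$. The first term of the density contributes $e^{t/12}/\sqrt{4\pi t}$. The second contributes $\frac14e^{t/3}{\rm erfc}(-\sqrt t/2)$, where the integrals may be exchanged because the primitives of ${\rm Ai}$ are bounded. The sum is $e^{t/12}f(t)$, as claimed.

\begin{thebibliography}{99}
\small
\bibitem{KPZ} M. Kardar, G. Parisi, Y.-C. Zhang, \emph{Dynamic scaling of growing interfaces}, Phys. Rev. Lett. 56 (1986) 889.
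\bibitem{ACQ} G. Amir, I. Corwin, J. Quastel, \emph{Probability distribution of the free energy of the continuum directed random polymer in 1+1 dimensions}, Comm. Pure Appl. Math. 64 (2011) 466.
\bibitem{CLR} P. Calabrese, P. Le Doussal, A. Rosso, \emph{Free-energy distribution of the directed polymer at high temperature}, EPL 90 (2010) 20002.
\bibitem{Dot} V. Dotsenko, \emph{Bethe ansatz derivation of the Tracy-Widom distribution for one-dimensional directed polymers}, EPL 90 (2010) 20003.
\bibitem{SS} T. Sasamoto, H. Spohn, \emph{One-dimensional Kardar-Parisi-Zhang equation: an exact solution and its universality}, Phys. Rev. Lett. 104 (2010) 230602.
\bibitem{BG} A. Borodin, V. Gorin, \emph{Moments match between the KPZ equation and the Airy point process}, SIGMA 12 (2016) 102.
\bibitem{Kardar} M. Kardar, \emph{Depinning by quenched randomness}, Phys. Rev. Lett. 55 (1985) 2235.
\bibitem{KLD} A. Krajenbrink, P. Le Doussal, \emph{Replica Bethe Ansatz solution to the Kardar-Parisi-Zhang equation on the half-line}, SciPost Phys. 8 (2020) 035.
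\bibitem{Par2} S. Parekh, \emph{Positive random walks and an identity for half-space SPDEs}, arXiv:1901.09449.
\bibitem{IMS} T. Imamura, M. Mucciconi, T. Sasamoto, \emph{Solvable models in the KPZ class: approach through periodic and free boundary Schur measures}, arXiv:2204.08420.
\bibitem{BBCW} G. Barraquand, A. Borodin, I. Corwin, M. Wheeler, \emph{Stochastic six-vertex model in a half-quadrant and half-line open ASEP}, arXiv:1704.04309.
\bibitem{Par1} S. Parekh, \emph{The KPZ limit of ASEP with boundary}, arXiv:1711.05297.
\bibitem{GS} V. Gorin, S. Sodin, \emph{The KPZ equation and moments of random matrices}, arXiv:1801.02574.
\bibitem{BOZ} E. Bisi, N. O'Connell, N. Zygouras, \emph{The geometric Burge correspondence and the partition function of polymer replicas}, Selecta Math. 27 (2021) 100.
\bibitem{DE} I. Dumitriu, A. Edelman, \emph{Matrix models for beta ensembles}, J. Math. Phys. 43 (2002) 5830.
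\bibitem{RRV} J. Ram\'irez, B. Rider, B. Vir\'ag, \emph{Beta ensembles, stochastic Airy spectrum, and a diffusion}, J. Amer. Math. Soc. 24 (2011) 919.
\bibitem{RR} J. Ram\'irez, B. Rider, \emph{Diffusion at the random matrix hard edge}, Comm. Math. Phys. 288 (2009) 887.
\bibitem{MSMK} S. Mu, A. A. Saberi, R. Moessner, M. Kardar, \emph{Directed polymer transfer matrices as a unified generator of distinct one-point fluctuation laws}, arXiv:2603.14477.
\bibitem{OSZ} N. O'Connell, T. Sepp\"al\"ainen, N. Zygouras, \emph{Geometric RSK correspondence, Whittaker functions and symmetrized random polymers}, Invent. Math. 197 (2014) 361.
\bibitem{FR} P. J. Forrester, E. M. Rains, \emph{Interrelationships between orthogonal, unitary and symplectic matrix ensembles}, in Random Matrix Models and Their Applications, MSRI Publ. 40 (2001) 171.
\bibitem{Sep} T. Sepp\"al\"ainen, \emph{Scaling for a one-dimensional directed polymer with boundary conditions}, Ann. Probab. 40 (2012) 19.
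\bibitem{Hol} D. Holcomb, \emph{The random matrix hard edge: rare events and a transition}, Electron. J. Probab. 23 (2018).
\bibitem{DLV} L. Dumaz, Y. Li, B. Valk\'o, \emph{Operator level hard-to-soft transition for $\beta$-ensembles}, Electron. J. Probab. 26 (2021).
\bibitem{LP} T. Lam, P. Pylyavskyy, \emph{Total positivity in loop groups, I: whirls and curls}, Adv. Math. 230 (2012) 1222.
\bibitem{CGS} I. Corwin, Y. Gu, E. Sorensen, \emph{Periodic Pitman transforms and jointly invariant measures}, preprint (2024).
\bibitem{GK} F. R. Gantmacher, M. G. Krein, \emph{Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems}, AMS Chelsea (2002).
\bibitem{AKQ} T. Alberts, K. Khanin, J. Quastel, \emph{The intermediate disorder regime for directed polymers in dimension 1+1}, Ann. Probab. 42 (2014) 1212.
\bibitem{CSZ} F. Caravenna, R. Sun, N. Zygouras, \emph{Polynomial chaos and scaling limits of disordered systems}, J. Eur. Math. Soc. 19 (2017) 1.
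\bibitem{For} P. J. Forrester, \emph{Log-Gases and Random Matrices}, Princeton University Press (2010).
\bibitem{Ok} A. Okounkov, \emph{Generating functions for intersection numbers on moduli spaces of curves}, Int. Math. Res. Not. (2002) 933.
\end{thebibliography}

\end{document}
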